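# Robust recovery for stochastic block models, by cross-validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohanty, Raghavendra & Wu [MRW24] proved that in every sparse stochastic block model above the *Kesten–Stigum (KS) threshold*, the communities can be weakly recovered in polynomial time even after an adversary edits a small constant fraction of the edges. We give a short, self-contained proof of their theorem. It uses no estimate on the outlier eigenvalues of a random graph, and in particular avoids the theorem of Bordenave, Lelarge & Massoulié [BLM15] on the nonbacktracking spectrum.

We hold out a small fraction of the edges and argue in three steps.

1. The remaining edges define a normalized distance-$\ell$ matrix $W$, for a constant $\ell$. Above the KS threshold, $W$ has small Frobenius norm but preserves the community signal.
2. Because the Frobenius norm is small, no bounded vector close to the image of the cube under $W$ can overfit the held-out edges.
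3. Searching for such a vector with a good held-out score is a quadratic program over the cube. A few edits barely change this program, and the rounding of Charikar & Wirth [CW04] solves it well enough.

## 1 Introduction

The stochastic block model (SBM) is the standard setting for asking when hidden structure in a sparse graph can be found efficiently, and how much damage to the graph an algorithm can survive.

**Definition 1.1.** Let $\pi$ be a distribution on $[k]$, let $\mathrm M$ be a symmetric nonnegative $k\times k$ matrix with $\mathrm M\pi=\mathbf 1$, and let $d>0$. A sample $(G,x)\sim\mathrm{SBM}_n(\mathrm M,\pi,d)$ consists of

1. independent colors $x_1,\dots,x_n\sim\pi$, and
2. a graph $G$ on $[n]$ which, given $x$, contains each pair $uv$ independently with probability $\mathrm M_{x_ux_v}\,d/n$.

The parameters are constants known to the algorithm, whose task is to find a coloring correlated with $x$.

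**The threshold.** Decelle, Krzakala, Moore & Zdeborová [DKMZ11] predicted that efficient recovery becomes possible at the KS threshold $\lambda^2d=1$, where $\lambda$ is the second eigenvalue of $\mathrm M\operatorname{diag}(\pi)$. Algorithms reaching it were found by Massoulié [Mas14] and Mossel, Neeman & Sly [MNS18] for two communities, and later for more general models [BLM15, HS17, AS18]. Their analyses count walks of logarithmic length.

**Corrupted inputs.** Suppose that an adversary may insert or delete $\delta n$ edges. Banks, Mohanty & Raghavendra [BMR21] showed that the presence of communities can still be detected above the threshold. Ding, d'Orsi, Nasser & Steurer [DdNS22] achieved recovery for two communities. Mohanty, Raghavendra & Wu settled the general case, and theirs is the theorem we reprove.

**Theorem 1.2** ([MRW24]; informal version of Theorem 4.3). *For every block model above the KS threshold there are $\delta>0$ and a polynomial-time algorithm with the following guarantee. With high probability over $(G,x)$, given any graph within $\delta n$ edge edits of $G$, it returns a coloring that has constant correlation with $x$.*

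**Spectra vs. validation.** A recovery proof must show that the signal gives a good solution to some problem, and that noise does not. The first statement is a local computation. The second has been the difficult one.

In [MRW24] it comes from the theorem of [BLM15] on the nonbacktracking spectrum, whose proof is a long trace-method argument. The Ihara–Bass formula transfers that theorem to the Bethe Hessian. An enumeration of tree shapes then locates the signal, an iterative trimming procedure handles the corruptions, and the resulting subspace is delocalized and rounded.

We rule out spurious solutions by testing them on edges that were held out. This requires only a bound on a Frobenius norm, and the bound holds for every graph by construction. Beyond elementary probability, we quote only the Efron–Stein inequality and the polynomial-time solvability of semidefinite programs. In particular, the paper also contains a complete proof that the KS threshold is achievable without corruptions.

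**Remark 1.3** (Scope). We obtain the full main theorem of [MRW24], for any number of communities, any prior, and either sign and any multiplicity of $\lambda$. We do not reprove their auxiliary results on the Bethe Hessian or on robust PCA. Our algorithm solves one semidefinite program, whereas theirs computes a sequence of eigendecompositions.

### 1.1 Related work

Abbe's survey [Abb17] covers the history of the model.

**Recent work at the threshold.** The closest recent result is due to Hopkins, Hua, Mohanty, Rajaraman & Steurer [HHM+26]. For two communities they obtain a stronger conclusion: nearly optimal accuracy under corruptions, in nearly linear time. They use a semidefinite program built on a corrected Bethe Hessian, and their analysis draws on [BLM15]. Chen, Sridharan & Steurer [CSS26] use a Bethe Hessian certificate for private recovery of two communities. Without corruptions, Dong & McKenzie [DM26], following Stephan & Zhu [SZ24], show that the eigenvectors of the Bethe Hessian itself reach the threshold. To our knowledge, every earlier proof of robust recovery down to the threshold relies on a spectral bound for a sparse random graph. For the reduction from node corruptions to edge corruptions, see [DdHS23].

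**Origins of the ingredients.** The individual tools below are known. Our contribution is to combine them so that the spectral bound becomes unnecessary.

- The tree statistic is the martingale of Kesten & Stigum [KS66]. Applying a constant-depth walk matrix to the community vector is also how [MRW24] construct their witnesses.
- Distance matrices and graph powers, at logarithmic radius, were used for robust community detection in [SM19, ABRS20].
- Splitting the graph is a standard device [McS01, Abb17]. Hopkins & Steurer [HS17] use held-out data to validate candidate community vectors.
- Our uniform bound is the Rademacher complexity argument for linear predictors [BM02], with the contraction principle of Ledoux & Talagrand [LT91].
- The insensitivity of programs with bounded variables to a few edits underlies the robustness of the semidefinite programs in [GV16, BMR21, HHM+26].
- Phase 2 of our algorithm is the rounding of [CW04]. Phase 3 is a one-dimensional form of the rounding in [MRW24].

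### 1.2 Organization

Section 2 explains the idea and Section 3 collects standard facts. Section 4 gives the algorithm and derives the theorem from five lemmas. These are proved in Section 5 (the uncorrupted graph), Section 6 (corruptions and optimization) and Section 7 (rounding).

## 2 Technical overview

Consider two symmetric communities, so that $x\in\{\pm1\}^n$, and suppose $\lambda>0$. Split $G$ into a large part $G_1$ and a small part $G_2$. For a fixed $y\in[-1,1]^n$, the centered and normalized sum $Q(y)$ of $y_uy_v$ over the edges of $G_2$ estimates $\lambda\langle x,y\rangle^2/n^2$. Maximizing $Q$ over the whole cube would overfit. We use $G_1$ to shrink the search space.

**A small set of candidates.** Ignore for now the slight loss of degree in $G_1$. Let $W_{uv}=(\lambda d)^{-\ell}$ when $u$ and $v$ are at distance $\ell$ in $G_1$, and let $W_{uv}=0$ otherwise. Then $(Wx)_u$ is the Kesten–Stigum martingale. It has conditional mean $x_u$, and its fluctuations are bounded uniformly in $\ell$. So the image of the cube under $W$ contains a good estimate of $x$.

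A typical row of $W$ has about $d^\ell$ nonzero entries, so
$$\frac1n\|W\|_F^2\approx\frac{d^\ell}{(\lambda d)^{2\ell}}=(\lambda^2d)^{-\ell}=:\varepsilon^2 .$$
This tends to zero with $\ell$ exactly when $\lambda^2d>1$.

**Validation.** If $\xi$ is noise with bounded covariance, then
$$\max_{z\in[-1,1]^n}\langle\xi,Wz\rangle\le\sqrt n\,\|W^\top\xi\|\lesssim\sqrt n\,\|W\|_F\approx\varepsilon n .$$
The contraction principle reduces the error of $Q$ to linear forms of this kind. Hence $Q$ is accurate to within $O(\varepsilon)$ on all candidates at once.

**Optimization.** We maximize the score of $y$ minus a large multiple of $\|y-Wz\|^2$, over $y,z\in[-1,1]^n$. Scaling the good estimate into the cube and rounding a semidefinite relaxation each lose a power of $\ell$. We can afford these losses because $\varepsilon$ is exponentially small in $\ell$. Since the variables are bounded and $\ell$ is constant, $\delta n$ edits have little effect on the objective.

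## 3 Preliminaries

**Block model notation.** After discarding unused colors, we may assume $\pi_{\min}=\min_a\pi_a>0$. The stochastic matrix $T=\mathrm M\operatorname{diag}(\pi)$ is self-adjoint for $\langle g,h\rangle_\pi=\sum_a\pi_ag(a)h(a)$. Let $\psi_1=\mathbf 1,\psi_2,\dots,\psi_k$ be an orthonormal eigenbasis, with eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_k|$. Then
$$\mathrm M_{ab}=1+\sum_{i\ge2}\lambda_i\psi_i(a)\psi_i(b).\tag{1}$$
Write $\lambda=\lambda_2$. The model is *above the KS threshold* if $\lambda^2d>1$, which we assume throughout. In particular $d>1$. Put $\beta=1/\|\psi_2\|_\infty$ and $f=\beta\psi_2$, so that $|f|\le1$.

**Parameters.** Fix $\eta\in(0,1)$ small enough that $(1-\eta)^2\lambda^2d>1$, and set
$$\mu=(1-\eta)\lambda d,\qquad\theta=\frac{\sqrt d}{|\mu|}<1,\qquad\varepsilon=\theta^\ell .$$
Here $\ell$ is an integer, always assumed to be sufficiently large in terms of the model and $\eta$.

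The letters $c,C$ denote positive constants that may change from line to line. They depend only on the model and $\eta$, and **never on $\ell$ or $n$**. "With high probability" means with probability $1-o(1)$ as $n\to\infty$ with $\ell$ fixed. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{clip}(t)=\max(-1,\min(1,t))$, applied to vectors entrywise.

**The local limit.** In the *broadcast tree*, the root $o$ has color $x_o\sim\pi$. Each vertex of color $a$ has, independently for each $b$, a $\mathrm{Poisson}((1-\eta)dT_{ab})$ number of children of color $b$. Generation $r$ has expected size $((1-\eta)d)^r$. Let $\mathcal T_r$ be the colored tree cut off at depth $r$.

**Fact 3.1** (Standard; see [BJR07]). *Let $(G_1,x)\sim\mathrm{SBM}_n(\mathrm M,\pi,(1-\eta)d)$, and let $B_r(u)$ be the colored ball of radius $r$ in $G_1$, rooted at $u$. For fixed $r$ and any bounded isomorphism-invariant function $h$,*
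$$\frac1n\sum_uh(B_r(u))\longrightarrow\mathbb E\,h(\mathcal T_r)\quad\text{in probability.}$$

*Proof.* With high probability the color classes have sizes $(\pi_b+o(1))n$. Run breadth-first search from vertices $1$ and $2$. While a bounded number of vertices have been seen, the numbers of new neighbors of each color are independent binomials converging to the Poisson laws above. An additional edge between seen vertices has probability $O(1/n)$. So $(B_r(1),B_r(2))$ converges in law, on a countable set, to two independent copies of $\mathcal T_r$. By exchangeability, the first two moments of the average tend to $\mathbb Eh(\mathcal T_r)$ and its square. ∎

**Concentration and contraction.**

**Fact 3.2** (Efron–Stein; see [BLuM13, Theorem 3.1]). *Let $\Delta$ be a function of independent Bernoulli variables with means $q_j$. If flipping any one variable changes $\Delta$ by at most $1$, then $\operatorname{Var}\Delta\le\sum_jq_j$.*

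**Fact 3.3** (Contraction [LT91]). *Let $\mathcal A\subseteq[-2,2]^m$ be nonempty, let $\varphi$ be $1$-Lipschitz on $[-2,2]$, and let $\sigma_j$ be independent uniform signs. Then*
$$\mathbb E\sup_{t\in\mathcal A}\sum_j\sigma_j\varphi(t_j)\le\mathbb E\sup_{t\in\mathcal A}\sum_j\sigma_jt_j .$$

*Proof.* We remove $\varphi$ from one coordinate $j$ at a time. Fix the other signs and let $R(t)$ be the sum of the other terms. The average over $\sigma_j$ is
$$\tfrac12\sup_{t,t'}\big[R(t)+R(t')+\varphi(t_j)-\varphi(t'_j)\big]\le\tfrac12\sup_{t,t'}\big[R(t)+R(t')+|t_j-t'_j|\big].$$
By symmetry between $t$ and $t'$, the absolute value can be dropped. The right side is then $\mathbb E_{\sigma_j}\sup_t[R(t)+\sigma_jt_j]$. ∎

## 4 Recovery algorithm

Mark each pair of vertices independently with probability $\eta$. For any graph $H$ on $[n]$, let $H_1$ consist of its unmarked edges and $H_2$ of its marked edges. The same marks are used for all graphs.

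Define $(W_H)_{uv}=\mu^{-\ell}$ if $v$ is at distance exactly $\ell$ from $u$ in $H_1$ and at most $d^\ell$ vertices are at that distance from $u$. All other entries are zero. Each row has at most $d^\ell$ nonzero entries and $|\mu|>\sqrt d$. Therefore, for **every** graph $H$,
$$\|W_H\|_F^2\le\varepsilon^2n,\qquad\max_u\sum_v|(W_H)_{uv}|\le d^{\ell/2}.\tag{2}$$
For $y,z\in[-1,1]^n$, define the *score* and the *objective*
$$Q_H(y)=\frac{2}{\eta dn}\sum_{uv\in E(H_2)}y_uy_v-\Big(\frac1n\sum_uy_u\Big)^2,\qquad F_H(y,z)=\lambda Q_H(y)-\frac{\|y-W_Hz\|^2}{\varepsilon^2n}.$$
We call the subtracted term of $F_H$ the *penalty*, and write $\max F_H$ for the maximum over $[-1,1]^{2n}$.

---

**Algorithm 4.1.** The input is a graph $\widetilde G$ on $[n]$.

**Phase 1: Splitting the edges.** Draw the marks. Compute the symmetric $2n\times2n$ matrix $P$ for which $F_{\widetilde G}(w)=w^\top Pw$, where $w=(y,z)$.

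**Phase 2: Optimizing over the cube.** Among matrices $Y\succeq0$ with all $Y_{ii}\le1$, find one that maximizes $\langle P,Y\rangle$ to within $\varepsilon/3$. Draw $n$ independent vectors $g\sim N(0,Y/\ell^2)$. Among the points $\operatorname{clip}(g)$, let $(y,z)$ be one with the largest value of $F_{\widetilde G}$.

**Phase 3: Rounding to colors.** Independently for each $u$, set $\hat x_u=a$ with probability $\pi_a(1+y_uf(a))$. Output $\hat x$.

---

The probabilities in Phase 3 are nonnegative because $|y_uf(a)|\le1$, and they sum to one because $\langle f,\mathbf 1\rangle_\pi=0$. The semidefinite program has an explicit bounded feasible region with nonempty interior, so it can be solved to the stated accuracy in polynomial time [GLS88]. As usual, we suppress the negligible errors of finite-precision arithmetic and sampling.

### 4.1 Analysis of the algorithm

We measure success as in [MRW24]. For a coloring $x$, let $X_\Psi$ be the positive semidefinite matrix with entries $\sum_{i\ge2}\psi_i(x_u)\psi_i(x_v)$. Define $\widehat X_\Psi$ from $\hat x$ in the same way. Then
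$$\langle\widehat X_\Psi,X_\Psi\rangle=\sum_{i,j\ge2}\Big(\sum_u\psi_j(\hat x_u)\psi_i(x_u)\Big)^2.\tag{3}$$
For two symmetric communities labeled $\pm1$, this equals $\langle\hat x,x\rangle^2$.

**Definition 4.2** (Weak recovery [MRW24]). An algorithm achieves *$\rho$-weak recovery* if, with the expectation taken over its own randomness,
$$\langle\mathbb E[\widehat X_\Psi],X_\Psi\rangle\ge\rho\,\|\mathbb E[\widehat X_\Psi]\|_F\,\|X_\Psi\|_F .$$

Call $\widetilde G$ a *$\delta$-corruption* of $G$ if $|E(G)\triangle E(\widetilde G)|\le\delta n$.

**Theorem 4.3.** *For every $(\mathrm M,\pi,d)$ above the KS threshold there are constants $\ell$ and $\delta,\rho>0$ such that the following holds with high probability over $(G,x)\sim\mathrm{SBM}_n(\mathrm M,\pi,d)$. On every $\delta$-corruption of $G$, Algorithm 4.1 achieves $\rho$-weak recovery. Moreover, its output satisfies $\langle\widehat X_\Psi,X_\Psi\rangle\ge\rho n^2$ with probability $1-o(1)$ over its own randomness.*

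Write $W=W_G$ for the matrix of the uncorrupted graph. Define the *overlaps*, the *signal* and the set of *candidates* by
$$m_i(y)=\frac1n\sum_u\psi_i(x_u)y_u,\qquad S(y)=\sum_{i\ge2}\lambda_im_i(y)^2,$$
$$\mathcal K=\big\{y\in[-1,1]^n:\ \|y-Wz\|\le2\varepsilon\sqrt n\ \text{ for some }z\in[-1,1]^n\big\}.$$
In the first three lemmas, the probability is over $(G,x)$ and the marks.

**Lemma 4.4** (Validation). *With high probability, $|Q_G(y)-S(y)|\le C\varepsilon$ for all $y\in\mathcal K$.*

**Lemma 4.5** (A good point). *With high probability, $\max F_G\ge\ell^{-5}$.*

**Lemma 4.6** (Stability). *There is $\delta\in(0,1)$, depending on $\ell$ but not on $n$, such that with high probability every $\delta$-corruption $\widetilde G$ satisfies $|F_{\widetilde G}-F_G|\le\varepsilon$ on all of $[-1,1]^{2n}$.*

In the last two, the probability is over the relevant phase, and the $o(1)$ terms are uniform over its input.

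**Lemma 4.7** (Optimization). *For any marks and any $\widetilde G$ with at most $2dn$ edges, with probability $1-o(1)$ Phase 2 returns a point with $F_{\widetilde G}(y,z)\ge\ell^{-2}\max F_{\widetilde G}-\varepsilon$.*

**Lemma 4.8** (Rounding). *For any $x$ and any $y\in[-1,1]^n$, with probability $1-o(1)$ Phase 3 gives $n^{-2}\langle\widehat X_\Psi,X_\Psi\rangle\ge\beta^2\sum_{i\ge2}m_i(y)^2-o(1)$.*

*Proof of Theorem 4.3.* Since $\mathrm M\pi=\mathbf 1$, the edge indicators of $G$ are pairwise independent with mean $d/n$. The same holds for $G_2$ with mean $\eta d/n$. By Chebyshev's inequality, with high probability
$$|E(G)|\le dn,\qquad|E(G_2)|\le\eta dn.\tag{4}$$
Let $\mathcal E$ be the event that (4) and the conclusions of Lemmas 4.4–4.6 hold. By Markov's inequality, $\Pr[\mathcal E\mid G,x]=1-o(1)$ with high probability over $(G,x)$. Fix such a pair $(G,x)$ and any $\delta$-corruption $\widetilde G$.

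On $\mathcal E$, the graph $\widetilde G$ has at most $2dn$ edges. So with probability $1-o(1)$, the point found in Phase 2 satisfies
$$F_G(y,z)\ \ge\ F_{\widetilde G}(y,z)-\varepsilon\ \ge\ \ell^{-2}\max F_{\widetilde G}-2\varepsilon\ \ge\ \ell^{-7}-3\varepsilon\ >\ 0 .$$
By (4) we have $|Q_G|\le3$ on the cube. Hence the penalty in $F_G(y,z)$ is at most $3$, and so $y\in\mathcal K$. Lemma 4.4 now gives
$$\sum_{i\ge2}m_i(y)^2\ \ge\ \lambda S(y)\ \ge\ \lambda Q_G(y)-C\varepsilon\ \ge\ F_G(y,z)-C\varepsilon\ \ge\ \ell^{-8}.$$
In both displays, the last step holds because $\varepsilon=\theta^\ell$ and $\ell$ is large. By Lemma 4.8, with probability $1-o(1)$ we have $\langle\widehat X_\Psi,X_\Psi\rangle\ge\rho_0n^2$, where $\rho_0=\beta^2\ell^{-8}/2$.

The inner product (3) is never negative, so its expectation is at least $\rho_0n^2/2$. Orthonormality gives $\sum_i\psi_i(a)^2=1/\pi_a$. Thus the positive semidefinite matrices $X_\Psi$ and $\mathbb E[\widehat X_\Psi]$ have trace, and hence Frobenius norm, at most $n/\pi_{\min}$. Both claims follow with $\rho=\rho_0\pi_{\min}^2/2$. ∎

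## 5 The objective on the uncorrupted graph

### 5.1 Proof of Lemma 4.4: candidates do not overfit

Condition on $x$ and $G_1$, but not on the marks. This fixes $W$, $S$ and $\mathcal K$. By (4), we may assume that $G_1$ has at most $dn$ edges.

For $u<v$, let $p_{uv}=\mathrm M_{x_ux_v}d/n$ and let $a_{uv}$ be the indicator of $uv\in E(G_2)$. The $a_{uv}$ are conditionally independent, with means
$$q_{uv}=\frac{\eta p_{uv}}{1-(1-\eta)p_{uv}}\cdot\mathbf 1[uv\notin E(G_1)]\le\frac Cn .$$
The difference $|q_{uv}-\eta p_{uv}|$ is at most $C/n$ on edges of $G_1$ and at most $C/n^2$ elsewhere, so these differences sum to at most $C$. By (1), $S(y)=n^{-2}\sum_{u,v}(\mathrm M_{x_ux_v}-1)y_uy_v$. Therefore, uniformly over the cube,
$$Q_G(y)-S(y)=\frac2{\eta dn}\sum_{u<v}(a_{uv}-q_{uv})y_uy_v+O(1/n).$$
It thus suffices to show, for each $s\in\{\pm1\}$, that with high probability
$$\Delta:=\sup_{y\in\mathcal K}\ s\sum_{u<v}(a_{uv}-q_{uv})y_uy_v\le C\varepsilon n .$$
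Fact 3.2 gives $\operatorname{Var}\Delta\le Cn$. By Chebyshev's inequality, we only need to prove $\mathbb E\Delta\le C\varepsilon n$.

**Reduction to linear forms.** Let $a'$ be an independent copy of $a$, and let $\sigma_{uv}$ be independent uniform signs. By Jensen's inequality and the symmetry of $a_{uv}-a'_{uv}$,
$$\mathbb E\Delta\le\mathbb E\sup_{y\in\mathcal K}\sum_{u<v}\sigma_{uv}(a_{uv}-a'_{uv})y_uy_v\le2\,\mathbb E\sup_{y\in\mathcal K}\sum_{u<v}\sigma_{uv}a_{uv}y_uy_v .$$
Write $y_uy_v=\frac14(y_u+y_v)^2-\frac14(y_u-y_v)^2$ and take the supremum of the two parts separately. The functions $\pm t^2/4$ are $1$-Lipschitz on $[-2,2]$. Conditionally on $a$, apply Fact 3.3 to the pairs with $a_{uv}=1$. With $e_u$ denoting the standard basis vectors, this yields
$$\mathbb E\Delta\le2\,\mathbb E\sup_{y\in\mathcal K}\langle\xi^+,y\rangle+2\,\mathbb E\sup_{y\in\mathcal K}\langle\xi^-,y\rangle,\qquad\xi^\pm=\sum_{u<v}\sigma_{uv}a_{uv}(e_u\pm e_v).$$

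**Bounding the linear forms.** Let $\xi$ be either of $\xi^\pm$. For any fixed $w\in\mathbb R^n$,
$$\mathbb E\langle\xi,w\rangle^2=\sum_{u<v}q_{uv}(w_u\pm w_v)^2\le C\|w\|^2 .$$
Summing over the standard basis gives $\mathbb E\|\xi\|^2\le Cn$. Summing over the columns of $W$ and using (2) gives $\mathbb E\|W^\top\xi\|^2\le C\varepsilon^2n$. For $y\in\mathcal K$, with $z$ as in the definition of $\mathcal K$,
$$\langle\xi,y\rangle=\langle W^\top\xi,z\rangle+\langle\xi,y-Wz\rangle\le\sqrt n\,\|W^\top\xi\|+2\varepsilon\sqrt n\,\|\xi\| .$$
The right side does not depend on $y$, and its expectation is at most $C\varepsilon n$. ∎

### 5.2 Proof of Lemma 4.5: the communities give a good point

On the broadcast tree, let $N_r$ be the size of generation $r$, and let
$$Z_r=\mu^{-r}\sum_{v\text{ at depth }r}f(x_v).$$
We write $\mathbb E_a$ for expectation given $x_o=a$.

**Lemma 5.1.** *Let $\kappa=4/(1-\theta^2)$. For all $r$ and $a$, we have $\mathbb E_aZ_r=f(a)$ and $\mathbb E_ae^{|Z_r|/\kappa}\le4$.*

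*Proof.* The variable $\mu Z_{r+1}$ is the sum, over the children of the root, of the variables $Z_r$ of their subtrees. Since $(1-\eta)d\,Tf=\mu f$, the formula for the mean follows by induction.

We also show by induction that
$$\log\mathbb E_ae^{sZ_r}\le sf(a)+\kappa s^2\qquad\text{whenever }|s|\le1/\kappa .$$
This is clear for $r=0$. For the inductive step, put $t=s/\mu$ and $h_b=tf(b)+\kappa t^2$. Then $|t|\le1/\kappa$ and $|h_b|\le2|t|\le1$. The Poisson generating function and the inequality $e^h-1\le h+h^2$ for $|h|\le1$ give
$$\begin{aligned}\log\mathbb E_ae^{sZ_{r+1}}&=(1-\eta)d\sum_bT_{ab}\big(\mathbb E_be^{tZ_r}-1\big)\\&\le(1-\eta)d\sum_bT_{ab}\big(tf(b)+(\kappa+4)t^2\big)\ \le\ sf(a)+\theta^2(\kappa+4)s^2 .\end{aligned}$$
As $\theta^2(\kappa+4)\le\theta^2\kappa+4=\kappa$, the induction is complete. Taking $s=\pm1/\kappa$ gives $\mathbb E_ae^{|Z_r|/\kappa}\le2e^{2/\kappa}\le4$. ∎

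*Proof of Lemma 4.5.* Take
$$z_u=f(x_u)/\ell^2,\qquad y=\operatorname{clip}(Wz).$$
The pair $(G_1,x)$ has the law considered in Fact 3.1. The coordinate $(Wz)_u$ is a function of $B_\ell(u)$, and it is bounded by (2). On the tree, this function equals $V=\ell^{-2}Z_\ell\,\mathbf 1[N_\ell\le d^\ell]$. So, in probability as $n\to\infty$,
$$\frac1n\|y-Wz\|^2\to\mathbb E(V-\operatorname{clip}V)^2,\qquad m_i(y)\to\mathbb E[\psi_i(x_o)\operatorname{clip}V].$$

**The penalty.** By Lemma 5.1, for large $\ell$,
$$\mathbb E(V-\operatorname{clip}V)^2\le\mathbb E\big[Z_\ell^2\,\mathbf 1[|Z_\ell|>\ell^2]\big]\le Ce^{-c\ell^2}<\varepsilon^3 .$$
So with high probability the penalty is at most $\varepsilon$, and in particular $y\in\mathcal K$.

**The signal.** We always have $|\ell^2\operatorname{clip}V-Z_\ell|\le|Z_\ell|$. This difference vanishes unless $N_\ell>d^\ell$ or $|Z_\ell|>\ell^2$. By Markov's inequality, that event has probability at most $(1-\eta)^\ell+4e^{-\ell^2/\kappa}$. Since $\mathbb EZ_\ell^2\le C$, Cauchy–Schwarz shows that $\mathbb E|\ell^2\operatorname{clip}V-Z_\ell|\to0$ as $\ell\to\infty$. Using $\mathbb E_aZ_\ell=f(a)$, we obtain
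$$\lim_{\ell\to\infty}\ell^2\,\mathbb E[\psi_i(x_o)\operatorname{clip}V]=\langle\psi_i,f\rangle_\pi=\beta\cdot\mathbf 1[i=2].$$
Hence, for each large fixed $\ell$, with high probability $\lambda S(y)\ge\frac12\lambda^2\beta^2\ell^{-4}$.

Combining these two bounds with Lemma 4.4, with high probability
$$F_G(y,z)\ge\tfrac12\lambda^2\beta^2\ell^{-4}-C\varepsilon-\varepsilon\ge\ell^{-5}.\qquad∎$$

## 6 Robust optimization of the objective

### 6.1 Proof of Lemma 4.6: few edits have little effect

For $j=1,2$, the graphs $G_j$ and $\widetilde G_j$ differ only on edited pairs. In particular, $|Q_{\widetilde G}-Q_G|\le2\delta/(\eta d)$ on the cube.

Let $U$ be the set of endpoints of edited pairs, so that $|U|\le2\delta n$. All balls below are taken in the uncorrupted graph $G_1$. If $B_\ell(u)$ avoids $U$, then breadth-first search from $u$ to depth $\ell$ runs identically in $G_1$ and $\widetilde G_1$. So row $u$ of $W_{\widetilde G}$ can differ from row $u$ of $W$ only if $u\in B_\ell(v)$ for some $v\in U$. There are two cases.

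1. $B_\ell(v)$ has at most $\delta^{-1/2}$ vertices. Such balls together cover at most $2\sqrt\delta\,n$ vertices $u$.
2. $B_\ell(v)$ has more than $\delta^{-1/2}$ vertices. Then so does $B_{2\ell}(u)$, which contains it. The tree $\mathcal T_{2\ell}$ has expected size at most $(2\ell+1)d^{2\ell}$. By Markov's inequality and Fact 3.1, with high probability at most $(2\ell+2)d^{2\ell}\sqrt\delta\,n$ vertices $u$ have $|B_{2\ell}(u)|>\delta^{-1/2}$.

The event in the second case depends only on $G_1$. When it holds, every $\delta$-corruption changes at most $(2\ell+4)d^{2\ell}\sqrt\delta\,n$ rows. By (2), each term $(y_u-(W_Hz)_u)^2$ lies in $[0,4d^\ell]$ for every graph $H$. Therefore
$$|F_{\widetilde G}-F_G|\le\frac{2\delta}{\eta d}+\frac{4(2\ell+4)d^{3\ell}}{\varepsilon^2}\sqrt\delta,$$
which is at most $\varepsilon$ for a small enough constant $\delta$. ∎

### 6.2 Proof of Lemma 4.7: optimizing over the cube

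This is the argument of Charikar & Wirth [CW04], included for completeness. By (2) and the bound on the number of edges,
$$\sum_{i,j}|P_{ij}|\le L:=\frac4\eta+1+\frac{4d^\ell}{\varepsilon^2}\le C^\ell .$$
For every $w$ in the cube, $ww^\top$ is feasible for the semidefinite program. So $\langle P,Y\rangle\ge\max F_{\widetilde G}-\varepsilon/3$.

Let $g\sim N(0,Y/\ell^2)$ and $w=\operatorname{clip}(g)$. Each $g_i$ has variance at most $\ell^{-2}$. The standard normal density $\phi$ satisfies $\phi(s+\ell)\le e^{-\ell^2/2}\phi(s)$ for $s\ge0$, so
$$\mathbb E(g_i-w_i)^2\le\frac2{\ell^2}\int_0^\infty s^2\phi(s+\ell)\,ds\le e^{-\ell^2/2}.$$
Since $g_ig_j-w_iw_j=(g_i-w_i)g_j+w_i(g_j-w_j)$, Cauchy–Schwarz gives $|\mathbb E[g_ig_j-w_iw_j]|\le2e^{-\ell^2/4}$. Hence, for large $\ell$,
$$\mathbb E[w^\top Pw]\ge\ell^{-2}\langle P,Y\rangle-2Le^{-\ell^2/4}\ge\ell^{-2}\max F_{\widetilde G}-2\varepsilon/3 .$$
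Finally, apply Markov's inequality to $L-w^\top Pw\in[0,2L]$. It shows that $w^\top Pw\ge\mathbb E[w^\top Pw]-\varepsilon/3$ with probability at least $\varepsilon/(6L+\varepsilon)$. This bound does not depend on $n$, so one of the $n$ samples succeeds with probability $1-o(1)$. ∎

## 7 Rounding to communities

*Proof of Lemma 4.8.* Given $y$, the colors $\hat x_u$ are independent, and
$$\mathbb E\,\psi_2(\hat x_u)=\langle\psi_2,\mathbf 1\rangle_\pi+y_u\langle\psi_2,f\rangle_\pi=\beta y_u .$$
So for each $i$, the average $\frac1n\sum_u\psi_2(\hat x_u)\psi_i(x_u)$ has mean $\beta m_i(y)$ and variance at most $C/n$. By Chebyshev's inequality, with probability $1-o(1)$ each of these averages is within $n^{-1/3}$ of its mean. The means are bounded by $C$, so keeping only the terms with $j=2$ in (3) proves the lemma. ∎
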